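# Sharp Limits of Entity Recovery in Microclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Record linkage by microclustering fails once the noise in the records is large compared with the spacing between entities. We ask whether the entities themselves, that is, the deduplicated list, can still be recovered, and we determine how many records this takes. Consider an equally weighted Gaussian mixture with variance $\sigma^2$ and $K$ means drawn uniformly from the unit cube in any fixed dimension $p$. There is a sharp threshold at
$$m_*=\exp\{4\pi^2\sigma^2(pK/v_p)^{2/p}\}$$
records per entity, where $v_p$ is the volume of the unit ball. With $m_*^{\alpha}$ records per entity and $\alpha<1$, no method locates a positive fraction of the entities to within a vanishing fraction of their spacing. When $\alpha>1$, almost all entities can be located, and the optimal error is $m_*^{-(\alpha-1)/2+o(1)}$ times the spacing. This happens although almost no record can be assigned to its entity. No separation between the means is assumed.

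## 1 Introduction

A record linkage project has two products: an assignment of records to entities, and a list of the entities. In casualty recording, the assignment says which testimonies concern the same death, while the list says who died, where and when. Often it is the list that is wanted. Clustering approaches obtain both by treating each entity as a component of a mixture (Steorts et al., 2016). In the microclustering regime, every component accounts for a vanishing share of the records (Miller et al., 2015).

Johndrow et al. (2018) showed that the assignment is out of reach unless the entities are well separated relative to the noise, even when the mixture is known. They asked which coarser quantities remain estimable. Related theory has concerned the assignment (Steorts et al., 2017; Kunisky and Niles-Weed, 2022) or the detection of dependence between files (Jiao et al., 2025). The list is a particularly demanding coarser target, since it determines every summary of the entities' features.

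Recovering the list means learning a Gaussian mixture with many overlapping components. This can require exponentially many observations (Moitra and Valiant, 2010), including for mixtures supported on randomly placed means (Anderson et al., 2014). Positive results in low dimension assume a minimum separation (Moitra, 2015; Regev and Vijayaraghavan, 2017; see also Chen and Moitra, 2021). The closest is that of Qiao et al. (2022), who show that polynomial sample size becomes possible at separation about $p\sigma/\sqrt{\log K}$, up to a doubly logarithmic factor. Minimum separation is uninformative for independently drawn means, whose closest pair is far closer than a typical pair of neighbours. Romanov et al. (2022) study random means with an average loss, as we do. They find the noise level up to which, in high dimension, unlabelled records are as useful as labelled ones.

We determine the exact exponent of the sample size needed in every fixed dimension, and the exact exponent of the error beyond it. To our knowledge neither was known. Being unable to link costs a factor $m_*^{1+o(1)}$ in the number of records. Below that number the list cannot be recovered at all. Above it, the error is that of an average of about $m/m_*$ records, where $m$ is the number of records per entity.

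The threshold is where the number of visible Fourier coefficients equals the number $pK$ of unknowns. Such counts go back to Landau (1967) and Vetterli et al. (2002), and the algebraic analogue is the theorem of Alexander and Hirschowitz (1995). The difficulty is to justify the count for a noisy nonlinear problem, uniformly in $K$, when the means have clumps and holes of every size.

## 2 Preliminaries

Let $\mu_1,\ldots,\mu_K$ be independent and uniform on $[0,1]^p$. Given the means, we observe a Poisson number of records, with expectation $mK$, drawn independently from
$$\frac1K\sum_{k=1}^K\phi(y;\mu_k,\sigma^2I_p).\tag{1}$$
Thus each entity contributes a Poisson$(m)$ number of unlabelled records. We take $K$, $m\ge1$ and $\sigma$ as known. The typical spacing between entities is $K^{-1/p}$. Put
$$s=\sigma K^{1/p},\qquad \log m_*=4\pi^2(p/v_p)^{2/p}s^2 .$$
Throughout, $p$ is fixed, $K\to\infty$, and
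$$s\to\infty,\qquad s^5=o(K^{1/p}),\qquad \frac{\log m}{\log m_*}\to\alpha\in[0,\infty).\tag{2}$$
The second condition holds whenever $m_*$ is at most polynomial in $K$. Constant factors in $m$ do not affect $\alpha$, so the results also hold for a fixed number of records.

A *roster* is a set $S$ of at most $K$ points computed from the records. The best expected fraction of entities that can be located to within $\epsilon$ spacings is
$$\rho_K(\epsilon)=\sup_S\ \mathbb E\Big[\frac1K\#\{k:\operatorname{dist}(\mu_k,S)\le\epsilon K^{-1/p}\}\Big].$$

### 2.1 Linkage when the means are known

**Remark 2.1.** Even when the means are known, a record is assigned to the correct entity with probability at most
$$\frac1K\int\max_k\phi(y;\mu_k,\sigma^2I_p)\,dy\le\frac1K\Big(1+\frac1{\sqrt{2\pi}\,\sigma}\Big)^p=O(s^{-p}).$$
The inequality follows on maximizing over all $\mu\in[0,1]^p$. Hence linkage fails throughout (2), whatever the value of $m$.

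### 2.2 An information theoretic bound

**Theorem 2.2 (Infeasibility of entity recovery).** *Assume (2).*

*(a) If $\alpha<1$, then $\rho_K(\epsilon_K)\to0$ for every sequence $\epsilon_K\to0$.*

*(b) If $\alpha\ge1$ and $\beta>(\alpha-1)/2$, then $\rho_K(m_*^{-\beta})\to0$.*

Part (a) includes bounded cluster sizes. It rules out locating even a small fixed share of the entities. All proofs are in the Appendix.

### 2.3 Recovery without linkage

**Theorem 2.3 (Recovery above the threshold).** *Assume (2). If $\alpha>1$ and $0<\beta<(\alpha-1)/2$, then $\rho_K(m_*^{-\beta})\to1$.*

The roster consists of the centres of the $K$ cells of a fine grid with the largest posterior expected numbers of entities. Only $o(K)$ entities have a neighbour within $o(1)$ spacings, so almost all entities and almost all roster entries are matched one to one.

Together the theorems show that, for $\alpha>1$, the optimal error is $(m_*/m)^{1/2+o(1)}$ spacings. With labelled records it would be of order $s\,m^{-1/2}$ spacings.

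### 2.4 The effect of dimension

For $p=1$ we have $\log m_*=\pi^2K^2\sigma^2$, and for $p=2$ we have $\log m_*=8\pi K\sigma^2$. With $m=K^a$ records per entity, the critical noise level is
$$\sigma_*=\frac{\sqrt{a\log K}}{2\pi}\Big(\frac{v_p}{pK}\Big)^{1/p}.$$
Polynomially many records therefore tolerate noise that exceeds the spacing by a factor of order $\sqrt{\log K}$. At $\sigma_*$, the typical nearest-neighbour distance $(v_pK)^{-1/p}$ is of order $p\sigma_*/\sqrt{a\log K}$. This agrees with the order that Qiao et al. (2022) found for separated means.

## 3 Information in the low frequencies

Let $L=\lfloor K^{1/p}\rfloor$ and $x_k=L\mu_k$, and identify $[0,L)^p$ with a torus $\mathbb T$. From now on $s=\sigma L$ and
$$m_*=\exp(4\pi^2s^2R_*^2),\qquad v_pR_*^p=p .$$
This changes $\log m_*$ by a factor $1+o(1)$, which affects neither theorem. Informally, frequency $\omega$ is seen with signal-to-noise ratio $m\exp(-4\pi^2s^2|\omega|^2)$, and about $pK$ frequencies of $\mathbb T$ have $|\omega|\le R_*$.

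Fix $0\le R_0<R$. Let $\mathcal P$ be the space of real trigonometric polynomials on $\mathbb T$ with frequencies $R_0<|\omega|\le R$, with norm $\|f\|^2=\int|\nabla f|^2$. Its dimension $M$ satisfies
$$M/L^p\to V=v_p(R^p-R_0^p).$$
Let $\psi_x\in\mathcal P$ represent evaluation at $x$. For a configuration $X$ put
$$\Phi(X)=\sum_{x\in X}\psi_x,\qquad J(X)f=(\nabla f(x))_{x\in X}.$$
Then $\Phi(X)$ collects the Fourier coefficients of $X$ in the band, and $J(X)^*$ is the derivative of $\Phi$.

In both propositions, $X$ consists of $n$ independent uniform points, $n/L^p\to\lambda>0$, $p\lambda\ne V$, and $L$ is large. Constants $C,c>0$ never depend on $L$.

**Proposition 3.1.** *Let $\mathcal N(u)$ be the number of singular values of $J(X)$ exceeding $e^{-u}$. For $0<u\le L$,*
$$\mathbb E\,\mathcal N(u)\ge\min(pn,M)-CL^pu^{-2}.$$

The point is that $u^{-2}$ is integrable at infinity. This lets us pass to the nonlinear problem one scale at a time, with a bounded total loss per entity. Let $B$ be an independent standard Brownian motion in $(\mathbb R^p)^n$, and let $X^r=X+B(r^2)$ modulo $L$, with the labels retained.

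**Proposition 3.2.** *Let $(X,Y)$ be independent of $B$. Suppose that some function $\widehat\Phi$ of $Y$ satisfies $\mathbb E\|\widehat\Phi-\Phi(X)\|^2\le M/t$, where $\log t\le L$. For $t^{-1/2}\le r_1\le r_0\le1$,*
$$I(X^{r_1};Y\mid X^{r_0})\ge\min(pn,M)\log\frac{r_0}{r_1}-CL^p\Big\{\frac1{\log(e/r_0)}+\frac1{\log(er_1\sqrt t)}\Big\}.$$

Integrating an estimation error over scales is in the spirit of Wu and Verdú (2011).

When $p\lambda>V$, a fixed fraction of the entities already saturates the band, which leaves only a bounded amount of information about each of the others. This gives Theorem 2.2.

When $p\lambda<V$, coarse locations essentially determine fine ones, but distant solutions must still be excluded. We do so by showing that the posterior has vanishing entropy per entity. This step uses two known ideas. The first is that a spectral gap makes a process predictable (Borichev et al., 2018; Ghosh and Lebowitz, 2018). The second is pinning (Montanari, 2008; Coja-Oghlan et al., 2018), which is free here because revealing an entity and its records amounts to deleting it.

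## 4 Discussion

Failure of linkage does not imply failure of deduplication. The list of entities can be recovered when almost every link is wrong, but the number of records required is exponential in the squared ratio of noise to spacing. Halving $\sigma$ replaces $m_*$ by $m_*^{1/4}$, so in a crowded population better measurements are worth far more than additional reports.

The results are asymptotic and identify exponents. They do not describe the window $m=m_*^{1+o(1)}$, and we do not claim that the roster can be computed efficiently. Unequal weights, unknown variances and growing dimension are not treated.

## A Appendix

### A.1 Two lemmas

We use three standard facts about a Poisson process $X$ of intensity $\lambda$ on $\mathbb T$ (Last and Penrose, 2017).

- Mecke's formula: $\mathbb E\sum_{x\in X}F(x,X-x)=\lambda\int\mathbb E F(x,X)\,dx$.
- The perturbation formula: $\partial_\lambda\mathbb E F(X)=\int\mathbb E\{F(X+x)-F(X)\}\,dx$, for $F$ with bounded increments.
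- Harris's inequality: events that are all increasing, or all decreasing, are positively correlated.

The first lemma is related to the monotone hypercontractivity of Nourdin et al. (2020).

**Lemma A.1.** *Let $T\ge0$ be a function of finite configurations. Suppose that all increments $T(X+x)-T(X)$ lie in $[0,p]$ and $\lambda'<\lambda$, or that they all lie in $[-p,0]$ and $\lambda'>\lambda$. For some $\kappa>0$ depending only on $p,\lambda,\lambda'$,*
$$\mathbb E_\lambda e^{-\kappa T}\le\exp(-\kappa\,\mathbb E_{\lambda'}T).$$

*Proof.* For $0\le\tau\le1$, let $X_\tau$ and $X'_\tau$ be Poisson with intensities $\tau\lambda$ and $(1-\tau)\lambda'$. Put $T_\tau(\xi)=\mathbb E\,T(\xi+X'_\tau)$ and $d_x=T_\tau(X_\tau+x)-T_\tau(X_\tau)$. The perturbation formula gives
$$\partial_\tau\mathbb E e^{-\kappa T_\tau(X_\tau)}=\mathbb E\Big[e^{-\kappa T_\tau(X_\tau)}\int\{\lambda(e^{-\kappa d_x}-1)+\kappa\lambda'd_x\}\,dx\Big].$$
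The expression in braces is $\kappa(\lambda'-\lambda)d_x+O(\kappa^2d_x^2)$, which is nonpositive for small $\kappa$. Compare $\tau=0$ with $\tau=1$. ∎

**Lemma A.2.** *Let $b$ be a trigonometric polynomial with $|b|\le1$ and frequencies of norm at most $R'$. Let $Q$ be a cube of side $\ell\ge1$, and let $E\subset Q$ have positive measure. With $C=C(p,R')$,*
$$\log\frac1{\sup_E|b|}\le C\Big(\ell+\log\frac1{\sup_Q|b|}\Big)\log\frac{2|Q|}{|E|}.$$

*Proof.* Lemma 1 of Kovrijkine (2001) states the following. If $g$ is analytic on $|\zeta|<5$, $|g(0)|\ge1$, $a=\max_{|\zeta|\le4}|g|$, and $E'\subset[0,1]$ has positive measure, then
$$\sup_{[0,1]}|g|\le(C/|E'|)^{\log a/\log2}\sup_{E'}|g| .$$
Let $y$ maximize $|b|$ on $Q$. By polar coordinates, some segment $y+[0,1]v$ with $|v|=\sqrt p\,\ell$ meets $E$ in relative measure at least $c|E|/|Q|$. Take $g(\zeta)=b(y+\zeta v)/b(y)$. The growth bound for bounded functions of exponential type gives $a\le e^{C\ell}/|b(y)|$. ∎

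### A.2 Proof of Proposition 3.1

Adding a point increases $\mathcal N(u)$ by between $0$ and $p$. Hence $M-\mathcal N(u)$ is decreasing in $X$, and $p|X|-\mathcal N(u)$ is increasing. Except with probability $e^{-cL^p}$, the $n$ points contain a Poisson process of slightly smaller intensity and are contained in one of slightly larger intensity. It therefore suffices to take $X$ Poisson and to bound by $CL^pu^{-2}$ the mean of

- $p|X|-\mathcal N(u)$ in the *sparse* case $p\lambda<V$;
- $M-\mathcal N(u)$ in the *dense* case $p\lambda>V$.

We may assume that $u$ is large. Let $A_yf=\nabla f(y)$. Then $\int A_y^*A_y\,dy=I$ and $\operatorname{tr}A_yA_y^*=M/L^p$. Let $Q$ be a cube of side $\ell\in[1,L]$.

*Step 1: a monotone matrix.* We define a $p\times p$ matrix $\Theta_y(X)$, with smallest eigenvalue $\theta_y(X)$, and a statistic $T$.

In the sparse case, let $\Pi$ project onto $\ker J(X)$, and put
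$$\Theta_y(X)=A_y\Pi A_y^*,\qquad T=\int_Q\theta_y(X)\,dy .$$
Adding a point subtracts from $\Pi$ a projection of rank at most $p$. So $\Theta_y$ is decreasing in $X$, and the increments of $T$ lie in $[-p,0]$. Since $\int\operatorname{tr}\Theta_y\,dy\ge M-p|X|$, we have $\mathbb E\operatorname{tr}\Theta_0\ge c$.

In the dense case, let $\Theta_y(X)$ be the $(y,y)$ block of the projection onto $\ker J(X+y)^*$, and put
$$T=\sum_{x\in X\cap Q}\theta_x(X-x).$$
After padding with zeros, adding a point enlarges $\ker J^*$ by at most $p$ dimensions. So $\Theta_y$ is increasing, and the increments of $T$ lie in $[0,p]$. Mecke's formula gives
$$\lambda L^p\,\mathbb E\operatorname{tr}\Theta_0=\mathbb E\dim\ker J^*\ge p\lambda L^p-M,$$
so again $\mathbb E\operatorname{tr}\Theta_0\ge c$.

*Step 2: from one direction to all directions.* In both cases $\Theta_0$ is bounded. With probability at least $c_1>0$, therefore, $\Theta_0\succeq c_1vv^{\top}$ for some unit vector $v$. Covering the sphere by finitely many caps, we find a unit vector $v_0$ for which the event
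$$\{\Theta_0\succeq c_1vv^\top\text{ for some unit }v\text{ with }|v-v_0|\le1/(2\sqrt p)\}$$
has probability at least $c$. By symmetry, the same holds with $\Gamma v_0$ in place of $v_0$, for every signed permutation matrix $\Gamma$. These events are monotone in the same direction, so by Harris's inequality they all occur with probability bounded away from zero.

For any unit vector $w$, the average of $(\Gamma v_0\cdot w)^2$ over $\Gamma$ is $1/p$. On the intersection of the events, it follows that $\theta_0\ge c_1/(4p)$. Hence $\mathbb ET\ge c|Q|$.

This argument also applies at an intensity $\lambda'$ strictly between $\lambda$ and $V/p$. Lemma A.1 and Markov's inequality then give
$$\operatorname{pr}(T\le c|Q|)\le e^{-c|Q|}.\tag{3}$$

*Step 3: the sparse case.* The function $b(y)=\det\Theta_y$ is a bounded trigonometric polynomial with frequencies of norm at most $2pR$. Outside the event in (3), $\sup_Qb\ge c$. Since $b\le C\theta_y$, Lemma A.2 gives
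$$|\{y\in Q:\theta_y\le e^{-u}\}|\le C|Q|e^{-cu/\ell}.$$
Take $\ell=\sqrt u$. By stationarity, $\operatorname{pr}(\theta_0\le e^{-u})\le Ce^{-c\sqrt u}$.

Put $\delta=e^{-2u}$. By the Schur complement formula, the $(x,x)$ block of $(JJ^*+\delta)^{-1}$ is at most $\{\delta+\Theta_x(X-x)\}^{-1}$. Consequently
$$p|X|-\mathcal N(u)\le2\delta\operatorname{tr}(JJ^*+\delta)^{-1}\le2p\sum_{x\in X}\frac{\delta}{\delta+\theta_x(X-x)} .$$
By Mecke's formula, the mean of the right side is at most $CL^p(e^{-u}+e^{-c\sqrt u})$.

*Step 4: the dense case.* For a small constant $c_2$, let
$$E(X)=\{y\in Q:\theta_y(X)\ge c_2\}.$$
This set increases with $X$. By (3) and a Poisson tail bound for $|X\cap Q|$, some $x\in X$ lies in $E(X-x)$, except with probability $Ce^{-c|Q|}$. Also, by Mecke's formula,
$$\mathbb E\sum_{x\in X}\mathbf 1\{x\in E(X-x),\ |E(X-x)|\le\ell^{-3}\}\le\lambda\ell^{-3}.$$
Thus $|E(X)|>\ell^{-3}$, except with probability $C\ell^{-3}$.

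Let $y\in E(X)$, and let $w$ be a unit vector supported on the block of $y$. The projection of $w$ onto $\ker J(X+y)^*$ has norm at most one, and its block at $y$ is $\Theta_yw$. It is orthogonal to $J(X+y)f$ for every $f\in\mathcal P$. Therefore $|\Theta_yw\cdot\nabla f(y)|\le\|J(X)f\|$, and so
$$|\nabla f(y)|\le\|J(X)f\|/c_2 .$$

Let $\Pi_u$ project onto the eigenvectors of $J^*J$ with eigenvalue at most $e^{-2u}$, and put $b(y)=\operatorname{tr}A_y\Pi_uA_y^*$. This is a bounded trigonometric polynomial with frequencies of norm at most $2R$. It satisfies $\int b=M-\mathcal N(u)$, and $b\le Ce^{-2u}$ on $E(X)$.

Take $\ell=u^{2/3}$. When $|E(X)|>\ell^{-3}$, Lemma A.2 yields $\sup_Qb\le Ce^{-cu/\log u}$. By stationarity, $\mathbb E\,b(0)\le Cu^{-2}$. ∎

### A.3 Proof of Proposition 3.2

Write $G=B(r^2)/r$. The configuration $X^r$ is uniform and independent of $G$. Its conditional density given $Y$ solves the heat equation and has score $-\mathbb E(G\mid X^r,Y)/r$. With $h$ denoting differential entropy, de Bruijn's identity gives
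$$I(X^{r_1};Y\mid X^{r_0})=h(X^{r_0}\mid Y)-h(X^{r_1}\mid Y)=\int_{r_1}^{r_0}\mathbb E|\mathbb E(G\mid X^r,Y)|^2\,\frac{dr}r.\tag{4}$$

The first and second derivatives of $x\mapsto\psi_x$ are bounded, and $\int\psi_x\,dx=0$. With $J=J(X^r)$, the remainder $\Phi(X^r)-\Phi(X)-rJ^*G$ is therefore a sum of $n$ independent centred terms of norm at most $Cr^2|G_k|^2$. Hence
$$\{\Phi(X^r)-\widehat\Phi\}/r=J^*G+\xi,\qquad\mathbb E\|\xi\|^2\le CL^p\eta^2,\qquad\eta=\max\{r,1/(r\sqrt t)\}.$$

Invert $J^*$ on the singular directions with singular value above $e^{-u}$, where $u=\frac12\log(e/\eta)\le L$. This estimates the projection of $G$ onto those directions with mean squared error at most $CL^p\eta$. Since $G$ is independent of $J$, its orthogonal component has mean square $pn-\mathbb E\mathcal N(u)$. The conditional mean is the best estimate of $G$, so Proposition 3.1 gives
$$\mathbb E|\mathbb E(G\mid X^r,Y)|^2\ge\mathbb E\mathcal N(u)-CL^p\eta\ge\min(pn,M)-\frac{CL^p}{\log^2(e/\eta)} .$$
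Substitute this in (4). ∎

### A.4 Proof of Theorem 2.2

In case (a), put $r_0=1$. In case (b), put $r_0=m_*^{-\beta'}$ with $(\alpha-1)/2<\beta'<\beta$. In both cases $mr_0^2\le m_*^{1-2\gamma}$ eventually, for some $\gamma\in(0,1/2)$. We show that no roster locates a positive fraction of the $x_k$ to within $o(r_0)$.

Take $R_0=0$ and $R=R_*\sqrt{1-\gamma}$, so that $V<p$. Let $Y$ denote the rescaled records, and set
$$\widetilde X=X^{r_0}=X+r_0G \pmod L,\qquad t=mm_*/r_0^2,\qquad U=\Phi(X)+t^{-1/2}Z,$$
where $Z$ is an independent standard Gaussian vector in $\mathcal P$. Note that $\log t=O(s^2)=o(L)$.

*Step 1: the low frequencies are saturated.* Since $\mathbb E\|\Phi(X)-\Phi(\widetilde X)\|^2\le CKr_0^2$, the Gaussian maximum entropy bound gives
$$I(X;U\mid\widetilde X)\le M\log(r_0\sqrt t)+CK .$$
Let $n=\lfloor\lambda K\rfloor$ with $V/p<\lambda<1$. Apply Proposition 3.2 to the first $n$ entities, with data $U-\Phi(X_{>n})$ and $r_1=t^{-1/2}$. By data processing,
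$$I(X_{\le n};U\mid\widetilde X,X_{>n})\ge M\log(r_0\sqrt t)-CK .$$
Subtracting and using the chain rule,
$$I(X_{>n};U\mid\widetilde X)\le CK.\tag{5}$$

*Step 2: the records add little.* We claim that
$$I(X;Y\mid U,\widetilde X)=o(K).\tag{6}$$
Given $X$, the records form a Poisson process on $\mathbb R^p$ with intensity $mF$. Here $F=\sum_k\phi_s(\cdot-x_k)$, and $\phi_s$ is the $N(0,s^2I_p)$ density.

Let $\mathcal G$ be the set of points of the cube that are farther than $s^3$ from its boundary and within $s$ of some $\widetilde x_k$. By conditional independence, the left side of (6) is at most
$$I(X;Y\cap\mathcal G\mid U,\widetilde X)+I(X;Y\setminus\mathcal G\mid\widetilde X).\tag{7}$$

*The first term of (7).* At points farther than $s^3$ from the boundary, $F$ differs from its periodization by $O(e^{-cs^4})$ in mean square. Estimate the periodization by a function $F_0$ that takes the frequencies $0<|\omega|\le R$ from $U$, and all other frequencies from $\widetilde X$.

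The low-frequency error has variance $O(1/t)$. The high-frequency error is a sum of independent centred terms, with variance at most
$$Cr_0^2L^{-p}\sum_{|\omega|>R}|\omega|^2e^{-4\pi^2s^2|\omega|^2}\le Cr_0^2m_*^{-(1-\gamma)} .$$
Thus $m\,\mathbb E(F-F_0)^2\le Cm_*^{-\gamma}$ at these points.

Put $F_1=\max(F_0,e^{-s})$. The mutual information is at most the mean Kullback–Leibler divergence from the Poisson process with intensity $mF_1$ on $\mathcal G$. This divergence is at most
$$m\,\mathbb E\int_{\mathcal G}\frac{(F-F_1)^2}{F_1}\le CKe^sm_*^{-\gamma}+m\,\mathbb E|\{y\in\mathcal G:F(y)<e^{-s}\}| .$$
If $y\in\mathcal G$ is within $s$ of $\widetilde x_k$, then $F(y)<e^{-s}$ forces $|G_k|\ge s^{3/2}-s$. Given $\widetilde X$, this has probability at most $e^{-cs^3}$. Since $\log m=O(s^2)$, both terms are $o(K)$.

*The second term of (7).* Reveal the labels of the records outside $\mathcal G$. Reveal also the vectors $\nu_k\in\mathbb Z^p$ defined by $x_k=\widetilde x_k-r_0G_k+L\nu_k$. Each $\nu_k$ has second moment $O(1/L)$, and hence entropy $o(1)$. Writing $Y_k$ for the records of entity $k$, the second term is at most
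$$o(K)+\sum_kI(x_k;Y_k\setminus\mathcal G\mid\widetilde X,\nu_k).$$

Call $k$ *exposed* if $\nu_k\ne0$ or if $\widetilde x_k$ is within $s^3$ of the complement of $\mathcal G$. This has probability
$$O(s^3/L+s^{3p}e^{-cs^p})=o(s^{-2}).$$
Given $(\widetilde X,\nu_k)$, the coordinates of $G_k$ are truncated standard normals, with variance at most one. All the records of entity $k$ together thus carry at most $\frac p2\log(1+m)=O(s^2)$ nats about $x_k$. The exposed entities therefore contribute $o(K)$.

For an unexposed entity, let $a(y)=\phi_s(y-x_k)\le1$, and let $b(y)$ be its conditional mean. Then $b(y)\le2\phi_{s'}(y-\widetilde x_k)$, where $s'^2=s^2+r_0^2$. Comparison with the Poisson process of intensity $mb$ bounds the contribution of this entity by
$$m\int_{\mathcal G^c}\mathbb E\{a\log(a/b)\}\le m\int_{\mathcal G^c}b\log(1/b)\le m\int_{|y-\widetilde x_k|>s^3}\sqrt b=O(me^{-cs^4})=o(1).$$
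This proves (6).

*Step 3: conclusion.* By (5) and (6), $I(X_{>n};Y\mid\widetilde X)\le CK$. The $x_k$ are independent given $\widetilde X$, and the entities are exchangeable. Therefore
$$I(x_1;Y\mid\widetilde X)\le C.\tag{8}$$

Let $S$ be a roster, rescaled and reduced modulo $L$, and let $\epsilon\to0$. Put $x_1'=\widetilde x_1-r_0G'$ modulo $L$, with $G'$ a fresh standard Gaussian vector. Given $\widetilde X$, this point has the law of $x_1$ and is independent of $Y$.

Fix $a,a'>0$. At most $C_aK/a'$ unit cells have more than $a'$ roster points within distance $a+1$. The squared counts of $\widetilde X$ in the unit cells have total mean $O(K)$. By the Cauchy–Schwarz inequality and exchangeability, $\widetilde x_1$ lies in one of those cells with probability at most $C_a/\sqrt{a'}$. Hence
$$q:=\operatorname{pr}\{\operatorname{dist}(x_1',S)\le\epsilon r_0\}\le\operatorname{pr}(|G'|>a)+C_a/\sqrt{a'}+Ca'\epsilon^p .$$
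Since $a$ and $a'$ are arbitrary, $q\to0$. By (8) and data processing for relative entropy,
$$\operatorname{pr}\{\operatorname{dist}(x_1,S)\le\epsilon r_0\}\le\frac{C+\log2}{\log(1/q)}\to0 .\qquad∎$$

### A.5 Proof of Theorem 2.3

Choose $\beta<\beta_1<\beta_2<(\alpha-1)/2$, and put
$$t=m_*^{2\beta_2},\qquad j_*=\lceil\beta_1\log_2m_*\rceil .$$
Choose $R>R_*$ so close to $R_*$ that $t\,e^{4\pi^2s^2R^2}/m\to0$. Then choose $R_0>0$ and $\lambda_1>1$ with $p\lambda_1<V$.

We consider populations of $n$ entities on the same torus, with the same $m$ and $s$, where $n/L^p\to\lambda\in[1,\lambda_1]$. In this subsection, $Y_n$ denotes all their records, unlabelled and reduced modulo $L$.

Let $f$ be a trigonometric polynomial with frequencies of norm at most $R$. Obtain $\widetilde f$ by multiplying its coefficients by $e^{2\pi^2s^2|\omega|^2}$. Then $m^{-1}\sum_{y\in Y_n}\widetilde f(y)$ estimates $\sum_kf(x_k)$ with mean squared error
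$$\frac n{mL^p}\int\widetilde f^2=o(1/t)\int f^2.\tag{9}$$
Since $R_0>0$, we have $\int f^2\le C\|f\|^2$ on $\mathcal P$. So Proposition 3.2 applies to $Y_n$, with $\min(pn,M)=pn$.

Let $z_k^j$ be the grid cell of side $2^{-j}$ that contains $x_k$. Write $z^j=(z_k^j)_k$, and let $D^j$ be the vector of cell counts. With $H$ denoting Shannon entropy, define
$$\mathcal H_n(j)=H(D^j\mid Y_n),\qquad\mathcal S_n(j)=H(z_1^j\mid Y_n)-\log n .$$
Both increase with $j$. Our aim is to show that $\limsup\mathcal S_K(j_*)\le0$.

*Step 1: refinement is cheap.* We show that, for each fixed $j\ge1$,
$$\limsup_KK^{-1}\{\mathcal H_n(j_*)-\mathcal H_n(j)\}\le C/j.\tag{10}$$
Take $r_0=2^{-j/2}$ and $r_1=2^{-j_*}/s$, so that $r_1\sqrt t\to\infty$. Given $D^j$, the labelling $z^j$ is independent of the unlabelled configuration and of the records. Therefore
$$\begin{aligned}\mathcal H_n(j_*)-\mathcal H_n(j)&\le H(z^{j_*}\mid z^j,Y_n)\\&\le I(X;X^{r_0}\mid z^j)+I(X;X^{r_1}\mid X^{r_0},Y_n)+H(z^{j_*}\mid X^{r_1}).\end{aligned}$$

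The first term is at most $Cn4^{-j}/r_0^2=Cn2^{-j}$, by the Gaussian maximum entropy bound.

The second term equals $I(X;X^{r_1}\mid X^{r_0})-I(Y_n;X^{r_1}\mid X^{r_0})$. By (4) with $Y=X$, the first of these is at most $pn\log(r_0/r_1)$. Proposition 3.2 then bounds the difference by $CK/j+o(K)$.

The third term is $o(K)$. Indeed, the cell indices of $x_k$ and $x_k^{r_1}$ differ by an integer vector with second moment $O(1/s)$, which has entropy $o(1)$.

This proves (10). Since $\mathcal H_n(1)\le H(D^1)\le CK$, it follows that $\mathcal H_n(j_*)\le CK$.

*Step 2: pinning.* For $n<n'$ and every $j$,
$$\mathcal S_n(j)\le\log\frac{n'}n+\frac{\mathcal H_{n'}(j)}{n'-n}.\tag{11}$$
To see this, work in the population of size $n'$. The chain rule gives
$$\mathcal H_{n'}(j)\ge\sum_{k\le n'-n}I(D^j;x_k\mid Y_{n'},X_{<k})\ge\sum_{k\le n'-n}\{H(z_k^j\mid Y_{n'},X_{<k})-\log n'\},$$
because $z_k^j$ takes at most $n'$ values given $D^j$. Now reveal the locations and records of $n'-n$ entities, including $1,\ldots,k-1$ but not $k$. What remains is a population of size $n$. So each entropy in the last sum is at least $H(z_1^j\mid Y_n)$, and (11) follows.

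For $\lambda<\lambda_1$, Steps 1 and 2 give $\mathcal S_n(j_*)\le C$. In the other direction, summing over unit cells $z$,
$$\mathcal S_n(0)\ge H(z_1^0\mid D^0)-\log n=-n^{-1}\,\mathbb E\sum_zD^0(z)\log D^0(z)\ge-C .$$

*Step 3: prediction from a half-space.* Write $x=(x^{(1)},x')$ and cut $\mathbb T$ into the slabs $i-1\le x^{(1)}<i$. Let $D_i^j$ be the counts in slab $i$, and let $D_{<i}^j$ be the counts in the earlier slabs. We claim that, for fixed $j$,
$$\lim_{j'\to\infty}\limsup_KK^{-1}\sum_iH(D_i^j\mid Y_n,D_{<i}^{j'})=0.\tag{12}$$

First consider a Poisson process of intensity $\lambda$ on $\mathbb R^p$. Suppose we know its restriction to $\{x^{(1)}<0\}$, and the sums $\sum_xf(x)$ for all Schwartz functions $f$ with spectrum in the ball of radius $R$. We show that these determine the process almost surely.

By subtraction, we know
$$\sum_{x^{(1)}\ge0}f_1(x^{(1)})f_2(x')$$
whenever $f_1$ and $f_2$ are Schwartz functions with spectra in balls of radius $R/2$. The restrictions of such $f_1$ are dense in $L^2(0,\infty)$. This is because the Fourier transform of a nonzero function in that space belongs to a Hardy space, and so cannot vanish on an interval. The centred sum is continuous in $f_1$ as a map into $L^2$. Hence we also know the sum when $f_1$ is the indicator of a bounded interval.

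For $p=1$ this determines the process. For $p\ge2$, take a strictly positive Schwartz function $f_0$ on $\mathbb R^{p-1}$ with spectrum in the ball of radius $R/2$. An example is $g^2*g^2$, for a nonzero real Schwartz function $g$ with sufficiently small spectrum. Multiplication by a coordinate does not enlarge the spectrum. We therefore know the vector measure
$$\sum_{x^{(1)}\ge0}f_0(x')\,(1,x')\,\delta_{x^{(1)}} .$$
It is locally finite, and the first coordinates of the points are almost surely distinct. Its atoms thus reveal every point.

Consequently, the count in any cell of side $2^{-j}$ in $[0,1)^p$ can be approximated in probability by a continuous function of finitely many sums of two kinds:

- sums $\sum_xf(x)$, with $f$ as above;
- sums of continuous functions with compact support in $\{x^{(1)}<0\}$.

Return to the torus, and translate a cell of a slab $i\ge\sqrt L$ into $[0,1)^p$. The local configuration converges in law to the Poisson process, jointly with the sums of the periodized functions $f$. By (9), sums of the first kind are consistently estimated from $Y_n$. Sums of the second kind are estimated from $D_{<i}^{j'}$, with an error that vanishes as $j'\to\infty$.

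The count can therefore be guessed with an error probability $\delta$ that vanishes in the iterated limit, uniformly over these cells. A count with mean $a$ has entropy at most $\log\{e(1+a)\}$. Conditioning on whether the guess is correct thus bounds the conditional entropy of the count by $C\delta\log(e/\delta)$. There are $O_j(K)$ cells, and the slabs with $i<\sqrt L$ contribute $o(K)$. This proves (12).

*Step 4: the entropy per entity vanishes.* For $j'>j$, the chain rule over slabs gives
$$\mathcal H_n(j)\le\mathcal H_n(j')\le\sum_iH(D_i^j\mid Y_n,D_{<i}^{j'})+\sum_iH(D_i^{j'}\mid D_i^j,Y_n).\tag{13}$$
Bound each entropy in the last sum by a cross-entropy. As reference law, refine every entity independently, using the conditional distribution of $z_1^{j'}$ given $(z_1^j,Y_n)$. The probability assigned to the true counts is at least the product of the probabilities of the true refinements. The last sum in (13) is therefore at most
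$$nH(z_1^{j'}\mid z_1^j,Y_n)=n\{\mathcal S_n(j')-\mathcal S_n(j)\}.$$

Let $\lambda<\lambda_1$. By Step 2, every subsequence has a further subsequence along which $\mathcal S_n(j)\to\mathcal S(j)$ for each $j$. The limits increase to a finite value $\mathcal S(\infty)$. Along this subsequence, (10), (12) and (13) give
$$\limsup_KK^{-1}\mathcal H_n(j_*)\le C/j+\lambda\{\mathcal S(\infty)-\mathcal S(j)\}.$$
Letting $j\to\infty$ shows that $\mathcal H_n(j_*)=o(K)$.

Now apply (11) with $n=K$ and $n'=\lfloor\lambda K\rfloor$, and let $\lambda\downarrow1$. We obtain $\limsup\mathcal S_K(j_*)\le0$.

*Step 5: the roster.* For cells $z$ of side $2^{-j_*}$, let $\pi_z=\mathbb E\{D^{j_*}(z)\mid Y_K\}$. Let $\pi$ be its value at the cell containing $x_1$. Then $\mathbb E\log(1/\pi)=\mathcal S_K(j_*)$, and
$$\mathbb E\pi=K^{-1}\mathbb E\sum_z\pi_z^2\le K^{-1}\mathbb E\sum_zD^{j_*}(z)^2\to1 .$$
The nonnegative variable $\pi-1-\log\pi$ thus has mean tending to zero, and so $\pi\to1$ in probability.

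Fix $\delta>0$. The cells with $\pi_z\ge1-\delta$ contain $x_1$ with probability tending to one. Since $\sum_z\pi_z=K$, there are at most $K/(1-\delta)$ such cells. The $K$ cells with the largest $\pi_z$ therefore carry at least a fraction $1-\delta$ of their posterior mass.

As $\delta$ is arbitrary, these $K$ cells contain $x_1$ with probability tending to one. Their diameter is $O(m_*^{-\beta_1})=o(m_*^{-\beta})$, so their centres form the required roster. ∎
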